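# Rational neural networks with bounded weights and slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational neural networks can approximate ReLU to accuracy $\epsilon$ with $O(\log\log(1/\epsilon))$ nodes, but the known constructions use increasingly steep activation functions. We determine the optimal size when the weights, the node values, and the degrees and slopes of the activation functions stay bounded, with skip connections allowed. Write $n=\log(1/\epsilon)$ and fix a slope bound $L\geq2$. For every continuous, non-rational, semialgebraic function $f:[-1,1]\to[-1,1]$, the optimal size has one of exactly four orders:

- $\log n$ if $f$ is analytic;
- $\log^2 n$ if $f$ is $C^1$ but not analytic;
- $\sqrt{n\log n}$ if $f$ is Lipschitz but not $C^1$;
- $n$ if $f$ is not Lipschitz.

Doubly exponential convergence to ReLU is therefore impossible under these bounds. For the $C^1$ targets, rational networks remain exponentially smaller than ReLU networks. For ReLU itself we also obtain the sharp dependence on $L$.

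## 1 Introduction

The activation function of a neural network affects both what the network can represent and how it responds to perturbations. The first property is usually measured by the number of nodes needed to reach a given accuracy. The second is controlled by the weights and by the slopes of the activation functions, which are the factors multiplied together in backpropagation. A comparison between activation functions should account for both.

Rational activation functions are attractive on the first count. Newman showed that rational functions approximate $|x|$ at a root-exponential rate [9], and Telgarsky used this to compare rational functions with ReLU networks [12]. Trainable rational activations were tested by Molina et al. [7]. Boullé, Nakatsukasa, and Townsend [1] then used the composition property of Zolotarev functions [8] to prove that $\Theta(\log\log(1/\epsilon))$ rational nodes are necessary and sufficient to approximate ReLU. Gawlik and Nakatsukasa obtained the same upper bound for $p$th roots [3]. More recently, Tang and Townsend gave bounds polynomial in $\log\log(1/\epsilon)$ for many smooth activation functions [11].

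These comparisons treat the two sides differently. When a rational network is the target in [1, Theorem 3], it has bounded weights and Lipschitz activation functions. When it is the approximant, its first activation function has a slope that grows like a power of $1/\epsilon$. Likewise, the lower bounds in [11] concern smooth networks with bounded parameters, while no slope bound is imposed on the rational networks. This leaves open how much of the advantage comes from rationality and how much from steepness. The lower bounds for rational networks in [1, 11] do not settle the matter, since they stop at order $\log\log(1/\epsilon)$.

In this work, we answer the question for every non-rational continuous semialgebraic function of one variable and for every fixed non-affine ReLU network. Section 2 defines networks with bounded weights and slopes. Section 3 gives matching upper and lower bounds on their size. Four regimes appear, with ReLU at the boundary between the polylogarithmic and linear ones in $n=\log(1/\epsilon)$. The lower bounds use the fact that one node can resolve a singularity only over a limited range of length scales. This lets us count degrees separately in many ranges and add the results. Section 4 compares the resulting sizes with those needed by other activation functions.

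## 2 Normalized rational neural networks

A *rational network* of size $U$ on a cube $X$ is a sequence of nodes
$$
h_i=r_i(z_i),\qquad z_i=b_i+\sum_{j<i}a_{ij}h_j,\qquad 1\leq i\leq U,
$$
where the indices $j\leq0$ label the input coordinates. The output is $R=h_U$. Each $r_i$ is a real rational function of degree at most $D$ with no pole on the interval $z_i(X)$. The integer $D\geq3$ is fixed throughout. All our constructions use type at most $(3,2)$, that is, numerator degree at most 3 and denominator degree at most 2.

The *slope* of node $i$ is
$$
\lambda_i=\max_{x\in X}|r_i'(z_i(x))|.
$$
Given $L\geq2$, a network on $[-1,1]^d$ is **$L$-normalized** if every node satisfies
$$
|b_i|+\sum_{j<i}|a_{ij}|\leq1,\qquad \|h_i\|_\infty\leq1,\qquad \lambda_i\leq L. \tag{1}
$$
We write $\mathcal S_L(f,\epsilon)$ for the least size of an $L$-normalized network $R$ with $\|R-f\|_\infty\leq\epsilon$.

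Condition (1) is modeled on the hypotheses of the first part of [1, Theorem 3] and is weaker in two ways. It allows skip connections, and it constrains $r_i$ only at the arguments that the node receives. Our lower bounds therefore apply to the networks considered there, provided their activation degrees are bounded. Our upper bounds are for the class (1).

We also need a measure of steepness for networks that are not normalized. Set $g_j=1$ for the inputs and
$$
g_i=\lambda_i\sum_{j<i}|a_{ij}|g_j.
$$
We call $\kappa=g_U$ the **gain** of the network. It is the $\ell^1$ path norm [10] with the slopes included, and it is unchanged when hidden nodes are rescaled. The *global gain* is defined in the same way with $\sup_{\mathbb R}|r_i'|$ in place of $\lambda_i$.

All logarithms are to base 2, and $\log^+t=\log\max(1,t)$. The cost of normalizing a network is logarithmic in its gain.

**Lemma 1.** *Let $R$ be a rational network on $[-1,1]^d$ with size $U$ and gain $\kappa$, and let $L\geq2$.*

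1. *If $R$ is $L$-normalized, then $\kappa\leq L^U$.*
2. *If $\|R\|_\infty\leq1$, then the same function is computed by an $L$-normalized network of size at most $U+(\log^+\kappa)/\log L+2$. If the global gain is used in place of $\kappa$, the new activation functions are $L$-Lipschitz on $\mathbb R$.*

## 3 Theoretical results on normalized rational networks

From now on, $n=\log(1/\epsilon)$ and $\epsilon$ is sufficiently small. For fixed $L$, the effect of normalization on the approximation of ReLU is
$$
\text{unrestricted: }\ \Theta(\log n),\qquad\qquad
\text{normalized: }\ \Theta\big(\sqrt{n\log n}\big).
$$
The first estimate is [1, Lemma 1]. The second says that the best error with $U$ normalized nodes is $\exp(-\Theta(U^2/\log U))$. This is faster than exponential in $U$, but far from doubly exponential. All proofs are in the Supplementary Material.

### 3.1 Approximation of ReLU networks by normalized rational networks

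We begin with a tradeoff between size and gain that holds with no assumption on weights or slopes.

**Theorem 2.** *There are constants $c,C>0$, depending only on $D$, such that the following statements hold on $[-1,1]$ for all sufficiently small $\epsilon$.*

1. *Every rational network with size $U$, gain $\kappa$, and $\|R-\mathrm{ReLU}\|_\infty\leq\epsilon$ satisfies*
$$
U\,(U+\log^+\kappa)\geq c\,n\log n.
$$
2. *If $C\log n\leq U\leq\sqrt{n\log n}$, then some network of size at most $U$ and global gain at most $2^{Cn(\log n)/U}$ satisfies $\|R-\mathrm{ReLU}\|_\infty\leq\epsilon$.*

In particular, every network of size $O(\log\log(1/\epsilon))$ that approximates ReLU has gain at least a fixed power of $1/\epsilon$. No other choice of architecture avoids the large gain of the Zolotarev construction. Together with Lemma 1, the same estimates determine the normalized size for every slope bound.

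**Corollary 3.** *As $\epsilon\to0$, uniformly in $L\geq2$,*
$$
\mathcal S_L(\mathrm{ReLU},\epsilon)=\Theta\left(\log n+\sqrt{\frac{n\log n}{\log L}}\right).
$$
*The upper bound is attained with activation functions that are $L$-Lipschitz on $\mathbb R$.*

Thus size $O(\log n)$ is possible exactly when $\log L=\Omega(n/\log n)$.

The construction divides the $n$ binary length scales between $\epsilon$ and $1$ into $J$ groups. Each group is handled by $O(\log n)$ nodes working at a reduced amplitude. The results are added and then amplified once. Balancing the cost of the groups against the cost of the amplifier gives the square root. One amplifier can also serve an entire network.

**Theorem 4.** *Let $f:[-1,1]^d\to[-1,1]$ be a ReLU network with $M$ layers and at most $k$ nodes per layer, where each node satisfies $\|a\|_1+|b|\leq1$. Let $N=\lceil\log(M/\epsilon)\rceil+3$. For every $L\geq2$,*
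$$
\mathcal S_L(f,\epsilon)=O\left(kM\log N+M\sqrt{\frac{kN\log N}{\log L}}\right),
$$
*with an absolute constant and with activation functions that are $L$-Lipschitz on $\mathbb R$. If $f$ and $L$ are fixed and $f$ is not affine, then $\mathcal S_L(f,\epsilon)=\Theta(\sqrt{n\log n})$ as $\epsilon\to0$.*

The first term is the size obtained in [1, Theorem 3] without normalization. It dominates when $k\geq N/\log N$. For a fixed network at high accuracy, the second term dominates.

### 3.2 Approximation of functions by normalized rational networks

A function is *semialgebraic* if its graph is described by finitely many polynomial equations and inequalities. Examples include splines and functions built from arithmetic operations, roots, and maxima. Our main theorem shows that the order of the optimal size for such a function depends only on its regularity.

**Theorem 5.** *Fix $L\geq2$. Let $f:[-1,1]\to[-1,1]$ be continuous, semialgebraic, and not a rational function. Then, as $\epsilon\to0$,*
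$$
\mathcal S_L(f,\epsilon)=
\begin{cases}
\Theta(\log n), & f\text{ is analytic on }[-1,1],\\[2pt]
\Theta(\log^2 n), & f\text{ is }C^1\text{ but not analytic},\\[2pt]
\Theta\big(\sqrt{n\log n}\big), & f\text{ is Lipschitz but not }C^1,\\[2pt]
\Theta(n), & f\text{ is not Lipschitz}.
\end{cases}
$$
*The constants depend on $f$, $L$, and $D$.*

For example, let $x_+=\max(x,0)$ and let $\alpha>0$ be rational. The optimal size for $x_+^\alpha$ has order $n$ if $\alpha<1$, order $\sqrt{n\log n}$ if $\alpha=1$, and order $\log^2n$ if $\alpha>1$.

The last three lower bounds do not require $f$ to be algebraic. Given $x_0\in[-1,1]$, let $E=[-1,1]$ if $x_0$ is an interior point, $E=[0,1]$ if $x_0=-1$, and $E=[-1,0]$ if $x_0=1$. We say that $f$ has a *singularity of exponent* $\alpha>0$ at $x_0$ if, as $t\to0$ in $E$,
$$
f(x_0+t)=P(t)+\psi(t)+O(|t|^{\alpha+\beta}),\qquad
\psi(t)=c_+t_+^\alpha+c_-(-t)_+^\alpha, \tag{2}
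$$
where $\beta>0$, $P$ is a polynomial, and $\psi$ is not a polynomial on $E$.

**Theorem 6.** *Suppose that $f$ has a singularity of exponent $\alpha$. There is $c=c(f,D)>0$ such that, for sufficiently small $\epsilon$, every rational network with size $U$, gain $\kappa$, and $\|R-f\|_\infty\leq\epsilon$ satisfies:*

1. *$U+\log^+\kappa\geq c\log^2n$, if $\alpha>1$;*
2. *$U\geq c\log n$ and $U(U+\log^+\kappa)\geq cn\log n$, if $\alpha=1$;*
3. *$\log^+\kappa\geq cn$, if $\alpha<1$.*

It is well known that good rational approximants have poles clustered at many scales near a singularity [4, 9, 13]. Our proof tracks which nodes can produce the poles at each scale.

We attach a bounded number of *critical scales* to every node. On a small interval around $x_0$, the network is close to a rational function whose degree depends only on the number of nodes with a critical scale in a corresponding window. Each window must therefore involve $\Omega(\log n)$ nodes. The three regimes reflect how many disjoint windows are available and how large the gain has to be.

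## 4 Comparison with other activation functions

To compare activation functions under the same constraints, we use the following lower bounds. The first is the standard count of linear pieces [6, 14]. The second is a variant of the curvature argument in [11].

**Proposition 7.** *Let $f:[-1,1]\to[-1,1]$ be continuous and semialgebraic.*

1. *If $f$ is not piecewise linear, a ReLU network with arbitrary weights needs $\Omega(n)$ nodes to approximate $f$ to within $\epsilon$.*
2. *Fix $\rho>0$ and $B\geq2$. Consider networks satisfying (1) whose activation functions are holomorphic, with derivative bounded by $B$, within distance $\rho$ of $[-1,1]$. If $f$ is not analytic, such networks need $\Omega(n)$ nodes.*

The second part covers $\tanh$, the sigmoid, and GELU. The table gives examples.

| Target | Normalized rational | ReLU | Normalized, as in Proposition 7(2) |
|---|---|---|---|
| $x/\sqrt{1+x^2}$ | $\Theta(\log n)$ | $\Omega(n)$ | no claim |
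| $x_+^2$, $\ x_+^{3/2}$, softsign | $\Theta(\log^2n)$ | $\Omega(n)$ | $\Omega(n)$ |
| ReLU, Leaky ReLU | $\Theta(\sqrt{n\log n})$ | $O(1)$ | $\Omega(n)$ |
| $x_+^{1/2}$ | $\Theta(n)$ | $\Omega(n)$ | $\Omega(n)$ |

In the second row, normalized rational networks have size polynomial in $\log n$, while both alternatives need at least order $n$ nodes. For these targets the advantage does not come from steepness.

Theorem 6 also applies to transcendental targets. ELU has a singularity of exponent 2, so normalized rational networks with fixed $L$ need $\Omega(\log^2n)$ nodes to approximate it. SELU, scaled to take values in $[-1,1]$, has a singularity of exponent 1 and needs $\Omega(\sqrt{n\log n})$ nodes.

## 5 Conclusions

We have determined the optimal size of normalized rational networks for all non-rational continuous semialgebraic functions of one variable. For $C^1$ targets, bounded slopes cost at most one additional factor of $\log\log(1/\epsilon)$ over the degree bound. For targets that are not $C^1$, including ReLU, they rule out any size polynomial in $\log\log(1/\epsilon)$.

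These are results about representation in exact arithmetic. They do not show that training finds the networks, and a large gain does not by itself imply instability in floating-point arithmetic. We leave open the classification in several variables. We also leave open whether all the upper bounds in Theorem 5 hold when every activation function must be an $L$-Lipschitz self-map of $[-1,1]$.

## A Supplementary Material

### A.1 Deferred proof of Section 2

**Proof of Lemma 1.** In a normalized network, $g_i\leq L\max_{j<i}g_j$. This gives the first statement.

Each $z_i(X)$ is an interval, so induction shows that $h_i$ is $g_i$-Lipschitz in the maximum norm. Fix a base point $x_0$ and set
$$
u_i(x)=\frac{h_i(x)-h_i(x_0)}{g_i}.
$$
If $g_i=0$, then $h_i$ is constant and we set $u_i=0$. Otherwise, for $i\geq1$, put $A_i=\sum_j|a_{ij}|g_j$. Then
$$
u_i=\tilde r_i\Big(\sum_{j<i}\tilde a_{ij}u_j\Big),\qquad
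\tilde a_{ij}=\frac{a_{ij}g_j}{A_i},\qquad
\tilde r_i(t)=\frac{r_i(z_i(x_0)+A_it)-h_i(x_0)}{g_i}. \tag{3}
$$
The rescaled network has $\sum_j|\tilde a_{ij}|\leq1$, slopes at most 1, and $\tilde r_i(0)=0$. Also $R=R(x_0)+\kappa u_U$.

Take $x_0=0$, so that $|u_i|\leq1$. Multiply $u_U$ by $\kappa/2$ using at most $1+(\log^+\kappa)/\log L$ linear nodes with equal slopes at most $L$. Their values are bounded by $\max(|u_U|,|R-R(0)|/2)\leq1$. A final node with activation $t\mapsto2t+R(0)$ returns $R$.

With global gains, the same formulas make each $\tilde r_i$ 1-Lipschitz on $\mathbb R$. In both cases, type at most $(3,2)$ is preserved. ∎

We record rules for estimating gains, writing $g(u)$ for the gain of a node $u$. Gains are subadditive under linear combinations and submultiplicative under composition. A product or reciprocal costs $O(1)$ nodes, and
$$
g(uv)\leq2\big(\|v\|_\infty g(u)+\|u\|_\infty g(v)\big),\qquad
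g(1/u)\leq\frac{g(u)}{\min|u|^2}. \tag{4}
$$
For the product, scale both factors to norm 1 and use $4uv=(u+v)^2-(u-v)^2$.

### A.2 Deferred proofs of the lower bounds

Let $r$ be a real rational function of degree at most $D$ with $r(0)=0$ and $|r'|\leq1$ on a compact interval $I\ni0$. Its *critical scales* are $\max_{z\in I}|z|$ and, unless $r'\equiv0$, the moduli of the finite zeros and poles of $r'$. There are at most $4D+1$ of them. Set $\Lambda=14\cdot3^{4D}$.

**Lemma 8.** *Suppose that $S\geq16s>0$ and that no critical scale lies in $[s,S]$. Then there is a function $F$, holomorphic on $|z|\leq S/4$ and real on the real axis, such that $F(0)=0$, $|F'|\leq\Lambda$, and*
$$
|r(z)-F(z)|\leq\Lambda s\qquad\text{for }z\in I,\ |z|\leq S/4.
$$

**Proof.** If $r'\equiv0$ or $\max_I|z|<s$, take $F=0$. Otherwise we may assume, after a reflection, that $[0,S]\subset I$.

Let $2s\leq|z|\leq S/2$. For each zero or pole $\zeta$ of $r'$, the distances from $\zeta$ to $z$ and to $|z|$ differ by a factor of at most 3. Factoring $r'$ gives
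$$
|r'(z)|\leq C_0\,|r'(|z|)|\leq C_0,\qquad C_0=3^{4D}.
$$
Expand $r'(z)=\sum_jc_jz^j$ on this annulus. Since $r$ is single-valued, $c_{-1}=0$. For $j\geq0$, Cauchy's estimates give
$$
|c_j|\leq C_0(S/2)^{-j},\qquad |c_{-j}|\leq C_0(2s)^j.
$$

Define $F$ by $F(0)=0$ and $F'(z)=\sum_{j\geq0}c_jz^j$. Then $|F'|\leq2C_0$ on $|z|\leq S/4$. For $z\in I$ with $|z|\leq S/4$, the difference $|r'(z)-F'(z)|$ is at most $1+2C_0$ if $|z|\leq4s$, and at most $8C_0s^2/z^2$ otherwise. Integration gives the result. ∎

Now fix a network $R$ on $[-1,1]$ and a point $x_0$. Rescale the network as in (3). The critical scales of a node are those of $\tilde r_i$ on the range $I_i$ of its argument. They depend only on $R$ and $x_0$.

**Lemma 9.** *Let $R$ have size $U$ and gain $\kappa$. Let $\nu\geq1$ be an integer, $0<\sigma\leq1$, and $K\geq8\Lambda^U$. Suppose that $V$ nodes have a critical scale in the window*
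$$
[s,S]=[\sigma K^{-\nu-1},\ \sigma K^4].
$$
*Then there is a rational function $Q$ of degree at most $\nu(1+\nu D)^V$ such that*
$$
|R(x)-Q(x)|\leq\kappa\sigma K^{-\nu}\qquad\text{for }x\in[-1,1],\ |x-x_0|\leq\sigma.
$$

**Proof.** We work with the rescaled network and drop the tildes. On the stated interval, every node $u_i$ and every argument $z_i=\sum_ja_{ij}u_j$ has modulus at most $\sigma$. Call the $V$ distinguished nodes *active*. For each other node, let $F_i$ be given by Lemma 8.

*Step 1: the inactive nodes act together as polynomials of degree $\nu$.* Introduce complex variables $y=(y_0,\ldots,y_V)$, one for the input $u_0=x-x_0$ and one for each active node. For the input and the active nodes, let $\Psi_i(y)$ be the corresponding coordinate. For an inactive node, set
$$
\Psi_i(y)=F_i\Big(\sum_{j<i}a_{ij}\Psi_j(y)\Big).
$$
Thus $\Psi_i$ depends only on coordinates belonging to nodes with index at most $i$.

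By induction, $\Psi_i$ is holomorphic and satisfies $|\Psi_i(y)|\leq\Lambda^i\|y\|_\infty$ on the polydisc $\|y\|_\infty\leq2\sigma K^3$. Indeed, the arguments of the $F_i$ are then bounded by $2\sigma K^3\Lambda^U\leq S/4$.

Let $P_i$ be the Taylor polynomial of $\Psi_i$ of total degree $\nu$. It has real coefficients. For $\|y\|_\infty\leq2\sigma$, apply Cauchy's estimates to $\zeta\mapsto\Psi_i(\zeta y)$ on $|\zeta|\leq K^3$. This gives
$$
|\Psi_i(y)-P_i(y)|\leq\frac S4\cdot2K^{-3(\nu+1)}\leq s. \tag{5}
$$

*Step 2: rebuilding the network.* Set $e_0=0$ and $e_i=\Lambda(e_{i-1}+s)$, so that $e_i\leq2\Lambda^is\leq\sigma$. Starting with $\hat u_0=u_0$, we construct functions $\hat u_i$ with $|\hat u_i-u_i|\leq e_i$ on the interval. Let $\hat y$ list $\hat u_0$ and the active $\hat u_i$ constructed so far, with its remaining coordinates zero. Then $\|\hat y\|_\infty\leq2\sigma$.

If node $i$ is inactive, put
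$$
\hat u_i=\Psi_i(\hat y)=F_i\Big(\sum_ja_{ij}\hat u_j\Big).
$$
By Lemma 8, its error is at most $\Lambda e_{i-1}+\Lambda s=e_i$.

If node $i$ is active, put $\hat z_i=\sum_ja_{ij}P_j(\hat y)$. By (5),
$$
|\hat z_i-z_i|\leq d_i:=e_{i-1}+s.
$$
Let $\ell_i$ be the nondecreasing affine map from $I_i+[-d_i,d_i]$ onto $I_i$. It moves each point by at most $d_i$. Set $\hat u_i=r_i(\ell_i(\hat z_i))$. Since $r_i$ is 1-Lipschitz on $I_i$, the error is at most $2d_i\leq e_i$.

Finally, put $Q=R(x_0)+\kappa P_U(\hat y)$. Then
$$
|R-Q|\leq\kappa(e_U+s)\leq3\kappa\Lambda^Us\leq\kappa\sigma K^{-\nu}.
$$

*Step 3: the degree.* Each coordinate of $\hat y$ is a rational function of $x$. Let $\Delta_v$ be the sum of the degrees of $\hat y_0,\ldots,\hat y_v$. A polynomial of total degree $\nu$ in these coordinates has degree at most $\nu\Delta_v$ as a rational function. Hence $\Delta_0=1$ and $\Delta_{v+1}\leq(1+\nu D)\Delta_v$. The bound on $\deg Q$ follows. ∎

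We next need a weak form of the classical lower bounds for rational approximation near a singularity [4, 9].

**Lemma 10.** *Let $\psi$ and $E$ be as in (2). For sufficiently small $\delta$, every rational function $Q$ with $|Q-\psi|\leq\delta$ on $E$ has degree at least $\sqrt{\log(1/\delta)}$.*

**Proof.** After a reflection, assume that $[0,1]\subset E$ and $c_+\neq0$. Put $\lambda=\log(1/\delta)$ and suppose that $\deg Q<\sqrt\lambda$.

The interval $[\delta^{1/(2\alpha)},1]$ contains $\Omega(\lambda/\log\lambda)$ disjoint intervals of the form $[t/\lambda,\lambda t]$. For small $\delta$, one of them contains no modulus of a zero or pole of $Q$. Factoring $Q$ gives a constant $a$ and an integer $m$ such that
$$
Q(z)=az^m\big(1+O(\lambda^{-1/2})\big),\qquad z\in\{t,2t,-t\}.
$$
At those of these points that lie in $E$, we also have $|Q(z)-\psi(z)|\leq\delta^{1/2}t^\alpha$.

Comparing the values at $t$ and $2t$ gives $2^m=2^\alpha+o(1)$ as $\delta\to0$. For small $\delta$, this forces $\alpha=m$. If $E=[-1,1]$, comparing the values at $t$ and $-t$ then forces $c_-=(-1)^mc_+$. In either case $\psi$ is a polynomial on $E$, a contradiction. ∎

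**Proof of Theorem 6.** Suppose first that $\alpha<1$, and take $\sigma=2^{-n/(2\alpha)}$. For a suitable sign, (2) gives $|f(x_0\pm\sigma)-f(x_0)|\geq c\sigma^\alpha$. Since $R$ is $\kappa$-Lipschitz,
$$
\kappa\sigma\geq c2^{-n/2}-2\epsilon.
$$
Hence $\log\kappa\geq(1/\alpha-1)n/2-O(1)$, which proves part 3.

Now let $\alpha\geq1$. Given $Q$ from Lemma 9, the rational function
$$
t\longmapsto\sigma^{-\alpha}\big(Q(x_0+\sigma t)-P(\sigma t)\big)
$$
approximates $\psi$ on $E$, for small $\sigma$, with error at most
$$
\epsilon\sigma^{-\alpha}+\kappa\sigma^{1-\alpha}K^{-\nu}+C\sigma^\beta. \tag{6}
$$
Suppose that $\nu$ is fixed and that (6) is at most $2^{-c\sqrt n}$. Lemma 10 then gives
$$
\nu(1+\nu D)^V+\deg P=\Omega(n^{1/4}),
$$
so $V=\Omega(\log n)$. A node is active in at most $4D+1$ disjoint windows. Consequently, if there are $W$ disjoint windows for which (6) is this small, then
$$
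U=\Omega(W\log n). \tag{7}
$$
It remains to choose the windows. Put
$$
\Gamma=\sqrt n+\log^+\kappa+\log(8\Lambda^U).
$$

*The case $\alpha=1$.* Take $\nu=1$ and $K=2^\Gamma$. Use all scales $\sigma=2^{-n/4}K^{-7j}$, $j\geq0$, that are at least $2^{-n/2}$. The windows $[\sigma K^{-2},\sigma K^4]$ are disjoint, and there are at least $\max(1,n/(28\Gamma))$ of them. For each one, (6) is $O(2^{-\sqrt n})$.

By (7), $U=\Omega(\log n)$ and $U\Gamma=\Omega(n\log n)$. Since $U\sqrt n\leq U^2+n$, we also have
$$
U\Gamma\leq n+C\,U(U+\log^+\kappa).
$$
For large $n$, the term $n$ is negligible compared with $n\log n$. This proves part 2.

*The case $\alpha>1$.* If $\Gamma>2\sqrt n$, then $U+\log^+\kappa=\Omega(\sqrt n)$ and we are done. Otherwise take
$$
\nu=\lceil8\alpha\rceil,\qquad \sigma=2^{-\lambda},\qquad K=\sigma^{-1/8},\qquad
16\sqrt n\leq\lambda\leq\frac n{2\alpha}.
$$
Then $K\geq2^\Gamma\geq8\Lambda^U$, and (6) is at most
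$$
2^{-n/2}+2^{\sqrt n}\sigma+C\sigma^\beta\leq2^{-c\sqrt n}.
$$
The window is contained in $[\sigma^{\alpha+2},\sigma^{1/2}]$. Letting $\lambda$ run through a geometric progression with ratio $2\alpha+5$ gives $\Omega(\log n)$ disjoint windows. Part 1 follows from (7). ∎

### A.3 Deferred proofs of Section 3.1

Fix an integer working precision $N\geq4$, and put $\eta=2^{-N}$ and $m=\lceil\log N\rceil$.

**Lemma 11.** *The following networks exist, each with $O(\log N)$ nodes of type at most $(3,2)$.*

1. *A network $W$ with global gain $N^{O(1)}$ such that $W(t)$ lies between $0$ and $t$ and $|t-W(t)|\leq m/2$ for all real $t$. Moreover, $|W(t)|\leq\eta$ for $|t|\leq1/2$.*
2. *For $\eta^2\leq\ell\leq1$, a network $Z_\ell:\mathbb R\to[-1,1]$ with global gain $N^{O(1)}/\ell$ such that $|Z_\ell(t)-\operatorname{sign}t|\leq\eta$ for $\ell\leq|t|\leq1$.*
3. *A network with global gain $N^{O(1)}$ that approximates $uv$ to within $\eta$ on $[-1,1]^2$.*

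**Proof.** 1. Let $w(t)=t^3/(1+t^2)$ and let $W=w^{\circ m}$ be its $m$th iterate. The value $w(t)$ lies between $0$ and $t$. The remaining claims follow from
$$
|w'|\leq2,\qquad |t-w(t)|\leq\tfrac12,\qquad |w(t)|\leq|t|^3.
$$

2. We use the scaled Newton iteration, which is the degree-two case of Zolotarev composition [8]. Let $\tau(t)=2t/(1+t^2)$ and $\ell_j=\ell^{2^{-j}}$. The odd map $t\mapsto\tau(t/\ell_{j+1})$ sends $[\ell_j,1]$ into $[\ell_{j+1},1]$ and is $(2/\ell_{j+1})$-Lipschitz on $\mathbb R$.

After $m+1$ such steps, the image of $[\ell,1]$ lies in $[1/2,1]$. On that interval, $0\leq1-\tau(t)\leq(1-t)^2$. Thus $m$ further applications of $\tau$ give error at most $\eta$. The global gain is at most $2^{2m+1}/\ell$.

3. Define
$$
\varrho(t)=t^2-w(t)^2=2-\frac3{1+t^2}+\frac1{(1+t^2)^2}.
$$
To express its last term by nodes of the required type, note that
$$
\frac1{4w(t)^2+27}=\frac{(1+t^2)^2}{(t^2+3)^2(4t^2+3)}.
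$$
By partial fractions in $t^2$, the function $(t^2+3)^{-2}$ is a linear combination of this function, $(t^2+3)^{-1}$, and $(4t^2+3)^{-1}$. Replacing $t$ by $\sqrt3\,t$ shows that $\varrho$ is a fixed network of type at most $(3,2)$ with finite global gain.

For $|t|\leq1/2$, the telescoping sum
$$
\sum_{j=0}^{m-1}\varrho(w^{\circ j}(t))=t^2-W(t)^2
$$
approximates $t^2$ from below to within $\eta^2$. Apply it to both squares in
$$
uv=4\Big[\Big(\frac{u+v}4\Big)^2-\Big(\frac{u-v}4\Big)^2\Big].\qquad\blacksquare
$$

**Proposition 12.** *For each integer $1\leq J\leq N$, there is a network $R:[-1,1]\to[-1,1]$ of size $O(J\log N)$ and global gain at most $N^{O(J)}2^{N/J}$ such that $\|R-\mathrm{ReLU}\|_\infty\leq8\eta$.*

**Proof.** Put $\theta=2^{-N/J}$, $\delta=2\theta/m$, and $T(u)=\delta W(u/\delta)$. Define
$$
u_0=x,\qquad u_{j+1}=\frac{u_j-T(u_j)}{\theta}.
$$
By Lemma 11, $|u_j|\leq1$ and $T(u_j)$ lies between $0$ and $u_j$. Hence $|u_j|=|T(u_j)|+\theta|u_{j+1}|$, and
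$$
|x|=\sum_{j=0}^{J-1}\theta^j|T(u_j)|+\theta^J|u_J|.
$$

Let $p_j$ be the approximate product of $T(u_j)$ and $Z_{\delta/2}(u_j)$ given by Lemma 11. If $|u_j|\geq\delta/2$, the second factor is within $\eta$ of $\operatorname{sign}u_j$. Otherwise, $|T(u_j)|\leq\eta$. In both cases,
$$
\big|p_j-|T(u_j)|\big|\leq3\eta.
$$
Since $\theta\leq1/2$ and $\theta^J=\eta$, the sum $A=\sum_{j<J}\theta^jp_j$ is within $7\eta$ of $|x|$. The network
$$
R=\frac{x+A}{2(1+4\eta)}
$$
has the stated range, error, and size.

For the global gains, we have
$$
g(u_j)\leq N^{O(j)}\theta^{-j},\qquad g(p_j)\leq N^{O(1)}\theta^{-1}g(u_j).
$$
The coefficient $\theta^j$ cancels the factor $\theta^{-j}$, so $g(R)\leq N^{O(J)}\theta^{-1}$. ∎

**Proof of Theorem 2.** Part 1 is Theorem 6 with $\alpha=1$. For part 2, apply Proposition 12 with $N=\lceil n\rceil+3$ and $J=\lfloor U/(C_1\log n)\rfloor$, where $C_1$ is a sufficiently large constant. The size is at most $U$. The logarithm of the global gain is
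$$
O\Big(U+\frac{n\log n}U\Big)=O\Big(\frac{n\log n}U\Big),
$$
because $U^2\leq n\log n$. ∎

**Proof of Theorem 4 and Corollary 3.** Replace every ReLU in $f$ by the network of Proposition 12. All its arguments remain in $[-1,1]$. Since ReLU is 1-Lipschitz and $\|a\|_1\leq1$, each layer adds at most $8\eta$ to the error. The total error is at most $8M\eta\leq\epsilon$.

The resulting network has size $O(kMJ\log N)$ and global gain at most $(N^{O(J)}2^{N/J})^M$. By Lemma 1, it has an $L$-normalized version of size
$$
O\Big(kMJ\log N+\frac{MN}{J\log L}\Big).
$$
Choosing
$$
J=\left\lceil\sqrt{\frac N{k\log N\log L}}\right\rceil
$$
proves the upper bound in Theorem 4. The case $k=M=1$ gives the upper bound in Corollary 3.

The lower bound in Corollary 3 follows from Theorem 6 and $\log^+\kappa\leq U\log L$. Finally, a non-affine ReLU network has a kink in the interior of some segment in the cube. Parametrize the segment as $x_*+tv$ with $t\in[-1,1]$, so that $\|v\|_\infty\leq1$. Restricting a rational network to this segment increases neither its size nor its gain. Theorem 6 therefore gives the lower bound in Theorem 4. ∎

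### A.4 Deferred proofs of Section 3.2

We keep the notation $N,\eta,m$ and take $N$ large. Constants may now depend on the target function.

For $-2\leq a<b\leq2$ with $b-a\geq6\eta^2$, define the approximate step function
$$
H_{a,b}(t)=\frac12+\frac12Z_{(b-a)/6}\Big(\frac{t-(a+b)/2}3\Big),\qquad t\in[-1,1].
$$
It takes values in $[0,1]$, is at most $\eta$ for $t\leq a$, and is at least $1-\eta$ for $t\geq b$. Its size is $O(\log N)$ and its gain is $N^{O(1)}/(b-a)$. We first use these functions to join local approximations.

**Lemma 13.** *Let $f$ be Hölder continuous with exponent $\mu\in(0,1]$ on a compact interval $I\subset[-1,1]$. Fix finitely many closed subintervals whose relative interiors cover $I$. Suppose that on each of them, $f$ has an approximant with error at most $\delta\leq1$, size at most $U$, and gain at most $\kappa$. Then $f$ has an approximant on $I$ with error $O(\delta+\eta^\mu)$, size $O(U+\log N)$, and gain $N^{O(1)}(1+\kappa)$.*

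**Proof.** Choose a partition $t_0<\cdots<t_p$ of $I$ and a small $\omega>0$, independent of $N$, such that each set $[t_{i-1}-2\omega,t_i+2\omega]\cap I$ lies in the domain of a local approximant $R_i$.

Put $H_0=1$, $H_p=0$, and $H_i=H_{t_i-\omega,t_i+\omega}$ for $0<i<p$. The functions $\chi_i=H_{i-1}-H_i$ sum to 1. They satisfy $|\chi_i|\leq1$ everywhere and $|\chi_i|\leq\eta$ outside $[t_{i-1}-\omega,t_i+\omega]$. Define
$$
\pi_i(x)=t_i+(x-t_i)\,H_{t_{i-1}-2\omega,\,t_{i-1}-\omega}(x)\,\big(1-H_{t_i+\omega,\,t_i+2\omega}(x)\big).
$$
This point lies between $t_i$ and $x$. It is within $2\eta$ of $t_i$ when $x\notin[t_{i-1}-2\omega,t_i+2\omega]$. Hence it always lies in the domain of $R_i$. Moreover, $|\pi_i(x)-x|\leq4\eta$ on $[t_{i-1}-\omega,t_i+\omega]\cap I$.

The network $\sum_i\chi_i\cdot(R_i\circ\pi_i)$ therefore has the stated error. Its size and gain follow from (4). ∎

For analytic targets we use Newton's method, after the usual reduction to a simple root [5].

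**Lemma 14.** *A real algebraic function $\phi$ that is analytic on a compact interval $I\subset[-1,1]$ has an approximant with error $O(\eta)$, size $O(\log N)$, and gain $N^{O(1)}$.*

**Proof.** By Lemma 13, it suffices to work near one point, which we move to $t=0$. Let $F(t,y)$ be a nonzero real polynomial of least degree in $y$ with $F(t,\phi(t))=0$. Then $F_y(t,\phi(t))$ is not identically zero. Write its order of vanishing at 0 as $e-1$, where $e\geq1$.

Let $p$ be the Taylor polynomial of $\phi$ of degree $e$, and write $\phi=p+t^e\xi$, so that $\xi(0)=0$. Expanding $F$ in its second argument about $\phi(t)$ shows that
$$
G(t,y)=t^{-(2e-1)}F(t,p(t)+t^ey)
$$
is a polynomial with $G(t,\xi(t))=0$ and $G_y(0,0)\neq0$.

Newton's iteration $y\mapsto y-G/G_y$, started at 0, converges quadratically to $\xi(t)$, uniformly for small $|t|$. After $O(\log N)$ steps its error is at most $\eta$. Each step uses a fixed number of operations on bounded quantities, with a divisor bounded away from zero. By (4), the successive gains satisfy $g_{j+1}\leq C(1+g_j)$. The final gain is therefore $N^{O(1)}$. ∎

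The next construction is a version of the scaled iteration of Gawlik and Nakatsukasa [3]. We need to control its gain.

**Lemma 15.** *For each integer $q\geq1$, there is $A=A(q)>0$ with the following property. If $\eta\leq\ell<1$, then $t^{1/q}$ has an approximant on $[\ell,1]$ with relative error $O(\eta)$, size $O(\log N)$, and gain $N^{O(1)}\ell^{-A}$.*

**Proof.** Let $B_*=2^{2q^2}$. On $[1/B_*,1]$, use Lemma 14. For $B>B_*$ and $t\in[1/B,1]$, put
$$
u=B^{1/q}t,\qquad v=\frac u{(1+u)^q}.
$$
Treating $u\leq1$ and $u\geq1$ separately gives
$$
1\geq v\geq2^{-q}B^{-(1-1/q)}\geq1/B',\qquad B'=B^{1-1/(2q)}.
$$
Also,
$$
t^{1/q}=B^{-1/q^2}(1+u)\,v^{1/q}.
$$

This identity reduces approximation on $[1/B,1]$ to approximation on $[1/B',1]$. It uses $O(1)$ nodes and preserves the relative error. By (4), the gains satisfy
$$
1+g(B)\leq B^C(1+g(B'))
$$
for a constant $C=C(q)$. Starting from $B=1/\ell$, we reach $B\leq B_*$ after $O(\log N)$ steps. The product of the successive values of $B$ is at most $\ell^{-2q}$, so we may take $A=2qC$. ∎

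**Proposition 16.** *Let $\alpha>0$ be rational with $\alpha\neq1$. Then $t_+^\alpha$ has an approximant on $[-1,1]$ with error $2^{-\Omega(N)}$ and size $O(\log^2N)$. Its gain is $N^{O(1)}$ if $\alpha>1$ and $2^{O(N)}$ if $\alpha<1$.*

**Proof.** Write $\alpha=p/q$, take $A$ from Lemma 15, and set
$$
\gamma=\min\Big(1,\frac{|\alpha-1|}{A+1}\Big),\qquad \sigma_0=1,\qquad \sigma_{j+1}=\tfrac12\sigma_j^{1+\gamma}.
$$
Let $J$ be the first index with $\sigma_J\leq\eta^{1/4}$. Then $J=O(\log N)$ and $\sigma_J\geq\eta^{1/2}/2$.

For $0\leq j<J$, we construct an approximant on the interval $B_j=[\sigma_{j+1}/2,\sigma_j]$ that stays small on all of $[-1,1]$. Define
$$
s_j(t)=\frac2m\Big[\frac t{2\sigma_j}-W\Big(\frac t{2\sigma_j}\Big)\Big],\qquad
a_j=\frac{\sigma_{j+1}}{4m\sigma_j},\qquad
\pi_j=1+(s_j-1)H_{a_j/2,a_j}(s_j).
$$
For large $N$, we have $a_j\geq2\eta$. Everywhere on $[-1,1]$, we have $|s_j|\leq1$ and $a_j/2\leq\pi_j\leq1$. On $B_j$,
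$$
\Big|s_j-\frac t{m\sigma_j}\Big|\leq\eta,\qquad s_j\geq a_j,\qquad |\pi_j-s_j|\leq\eta.
$$

Apply the root network of Lemma 15 to $\pi_j$, raise the result to the power $p$, and multiply by $(m\sigma_j)^\alpha$. This gives a network $G_j$ of size $O(\log N)$ such that
$$
\|G_j\|_\infty=O\big((m\sigma_j)^\alpha\big),\qquad
|G_j(t)-t^\alpha|\leq N^{O(1)}\eta^{\min(1,\alpha)}\quad\text{on }B_j.
$$
Since $g(\pi_j)\leq N^{O(1)}/(a_j\sigma_j)$, we also have
$$
g(G_j)\leq N^{O(1)}\sigma_j^{\alpha-1}\Big(\frac{\sigma_j}{\sigma_{j+1}}\Big)^{A+1}. \tag{8}
$$

Put $H_0=0$ and $H_j=H_{\sigma_j/2,\sigma_j}$ for $j\geq1$, and define
$$
R=\sum_{j=0}^{J-1}(H_{j+1}-H_j)G_j.
$$
This network has size $O(\log^2N)$. Outside $B_j$, we have $|H_{j+1}-H_j|\leq\eta$. It follows that
$$
|R-H_Jt_+^\alpha|\leq N^{O(1)}\eta^{\min(1,\alpha)},\qquad
|(1-H_J)t_+^\alpha|\leq\eta+\sigma_J^\alpha.
$$
This proves the error bound.

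The factor $H_{j+1}-H_j$ has gain $N^{O(1)}/\sigma_{j+1}$. By (4) and the bound on $\|G_j\|_\infty$, the $j$th summand of $R$ also satisfies (8). Its gain is therefore at most
$$
N^{O(1)}\sigma_j^{\alpha-1-\gamma(A+1)}.
$$
If $\alpha>1$, the exponent is nonnegative, and the total gain is $N^{O(1)}$. If $\alpha<1$, the bound $\sigma_j\geq\eta$ gives total gain $2^{O(N)}$. ∎

**Proof of Theorem 5.** We use Puiseux's theorem in the following standard form [2]. At every $x_0\in[-1,1]$, a continuous semialgebraic function has convergent expansions
$$
f(x_0\pm t)=f(x_0)+\sum_{k\geq1}c_k^\pm t^{k/q}
$$
for small $t\geq0$, on each side that lies in the interval. Here $q$ is a positive integer, and the sums are algebraic functions.

Consider the functions $c_k^+t_+^{k/q}+c_k^-(-t)_+^{k/q}$. If they are all polynomials on $E$, then $f$ is analytic at $x_0$. Otherwise, the first one that is not a polynomial gives a singularity of exponent $\alpha=k/q$. In that case, $f$ is Lipschitz near $x_0$ exactly when $\alpha\geq1$, and it is $C^1$ near $x_0$ exactly when $\alpha>1$.

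*Lower bounds.* In the last three cases of the theorem, $f$ has a singularity with $\alpha>1$, $\alpha=1$, and $\alpha<1$, respectively. The bounds follow from Theorem 6 and $\log^+\kappa\leq U\log L$.

For analytic $f$, we use the classical argument by analytic continuation. The degree count in Lemma 9, with $\nu=1$, shows that a network of size $U$ is a quotient $P/Q$ of polynomials of degree at most $\Delta=(D+1)^U$. Normalize $\|Q\|_\infty=1$. Then $\|P\|_\infty\leq2$ and $|Qf-P|\leq\epsilon$ on $[-1,1]$.

Since $f$ is algebraic and not rational, continuation along some closed path leads to a different branch $\tilde f$. Choose a fixed real interval $I'$ near the base point on which $|f-\tilde f|\geq c>0$. Cover the path by a fixed chain of discs on which the continuations are holomorphic and bounded. By Bernstein's inequality for the growth of polynomials, the continuations of $Qf-P$ are bounded there by $C^\Delta$.

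The two-constants theorem, applied along the chain, gives
$$
|Q\tilde f-P|\leq C^\Delta\epsilon^\theta\quad\text{on }I'
$$
for a fixed $\theta\in(0,1)$. Subtracting $Qf-P$ and enlarging $C$, we get $|Q|\leq C^\Delta\epsilon^\theta$ on $I'$. Bernstein's inequality, now from $I'$ to $[-1,1]$, yields $1\leq C_1^\Delta\epsilon^\theta$. Thus $\Delta=\Omega(n)$ and $U=\Omega(\log n)$.

*Upper bounds.* Call $U+\log^+\kappa$ the *cost* of a network. By Lemma 14, an analytic $f$ can be approximated with error $O(\eta)$ at cost $O(\log N)$.

In the other cases, group the terms of each Puiseux series by their index modulo $q$. Near $x_0$, this gives
$$
f(x_0+t)=a+bt+\sum_\pm\ \sum_{k=k_0}^{k_0+q-1}(\pm t)_+^{k/q}\,\phi_k^\pm(t). \tag{9}
$$
The functions $\phi_k^\pm$ are real analytic near 0. They are also algebraic, since the grouped series are linear combinations of the conjugates obtained by multiplying $t^{1/q}$ by $q$th roots of unity. We may always take $k_0=1$. If $f$ is Lipschitz, we may take $k_0=q$. If $f$ is $C^1$, we may take $k_0=q+1$.

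Approximate the $\phi_k^\pm$ by Lemma 14. Approximate the powers by Proposition 16 or, for exponent 1, by Proposition 12 with $J=\lceil\sqrt{N/\log N}\rceil$. All errors are $2^{-\Omega(N)}$. The cost of a power is $O(\log^2N)$ for an exponent above 1, $O(\sqrt{N\log N})$ for exponent 1, and $O(N)$ for an exponent below 1.

By (4), forming the fixed number of products and sums in (9) preserves the largest of these orders. Since $f$ is Hölder continuous, Lemma 13 joins finitely many local approximants with the same order of cost.

Finally, take $N$ to be a sufficiently large constant multiple of $n$, so that the error is at most $\epsilon/2$. Divide the approximant by $1+\epsilon/2$. It then has norm at most 1 and error at most $\epsilon$. Lemma 1 converts it into an $L$-normalized network of the stated size. ∎

### A.5 Deferred proof of Section 4

**Proof of Proposition 7.** 1. A univariate ReLU network with $U$ nodes has at most $2^U$ linear pieces, since each node splits every existing piece at most once. If $f$ is not piecewise linear, then $|f''|\geq c>0$ on some interval. Approximation to within $\epsilon$ on that interval requires $\Omega(\epsilon^{-1/2})$ pieces. Hence $U=\Omega(n)$.

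2. Let $f$ have a singularity of exponent $\alpha$ at $x_0$. By induction over the nodes, the network is holomorphic on $|x-x_0|\leq\rho B^{-U}$ and satisfies $|R(x)-R(x_0)|\leq\rho$ there.

Take $\sigma=2^{-n/(2\alpha)}$ and suppose that $\rho B^{-U}\geq\sigma^{1/2}$. The Taylor polynomial of $R$ of degree $\lceil2\alpha\rceil+2$ is then within $O(\sigma^{\alpha+1})$ of $R$ for $|x-x_0|\leq\sigma$. Subtracting $P$ and rescaling, as in the proof of Theorem 6, gives a polynomial of bounded degree within $2^{-\Omega(n)}$ of $\psi$ on $E$. This contradicts Lemma 10 for small $\epsilon$. Therefore $\rho B^{-U}<\sigma^{1/2}$, and $U=\Omega(n)$. ∎
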